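# Waste-Optimal Clearing in the Half-batch Multiserver-job Model with Exponential Batch Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the half-batch multiserver-job (MSJ) model, latency-sensitive large jobs need all $n$ servers, and always-available batch jobs use the remaining capacity. Jobs cannot be preempted, so the machine must be cleared before each convoy of large jobs. Draining $n$ single-server exponential jobs idles each server for about $\ln n$ mean job durations. We ask how much of this waste is unavoidable when wider batch jobs may be started during the clearing.

We assume that batch durations are exponential with a common mean and are unknown to the scheduler. If every width strictly between $n/2$ and $n$ is available, we find the exact minimum waste from every initial state, and a simple rule that attains it. From $n$ single-server jobs, the minimum is below $\ln 2$ mean durations per server and tends to $\ln 2$. For this initial state we also find the exact Pareto frontier of mean clearing time and mean waste. Finally, take any prescribed mix of batch widths in the interior of the perfectly packable mixes, and any large-job size distribution with finite variance. We determine the optimal large-job mean response time, up to a bounded additive term, as batch throughput approaches its maximum.

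## 1. Introduction

A job that needs an entire supercomputer can start only when every other job has left. Without preemption, the usual procedure is to drain the machine: stop starting jobs, and wait. Servers that finish early sit idle until the last one is done.

Wang and Grosof [17] study this cost in the half-batch multiserver-job (MSJ) model. Large jobs arrive as a Poisson process and need all $n$ servers, and single-server batch jobs of mean duration $1/\mu$ are always available. They show that the Pareto frontier of large-job latency and batch throughput is generated by convoy policies, which collect $k$ large jobs, drain the machine, and serve large jobs until none remain. Each drain wastes $n(H_n-1)/\mu$ units of server-time, where $H_n$ is the harmonic number. A convoy policy can reduce this loss only by draining less often.

A real backlog also contains batch jobs that use several servers, and these could be started in the holes that open during a drain. Without knowledge of durations, such backfilling looks unpromising. A new exponential job is as likely as any running job to finish last, and restarting a single-server job only undoes progress. However, one job placed on many idle servers will release all of them at the same instant. This suggests the following question:

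> *How little capacity can a size-blind scheduler waste in clearing the machine, if it may backfill with wider batch jobs?*

We answer this exactly when batch durations are exponential with a common rate and all widths strictly between $n/2$ and $n$ are available. An optimal rule is *majority backfill*: whenever more than half of the servers are idle, but not all of them, start one job on all the idle servers. From $n$ single-server jobs, this lowers the waste from about $(n\ln n)/\mu$ to about $(n\ln 2)/\mu$, and lengthens the clearing by one mean job duration. We also find the least waste for every smaller increase in mean clearing time.

These clearing costs determine the high-throughput end of the half-batch frontier. Suppose that the batch widths must be served in prescribed proportions, lying in the interior of the perfectly packable ones. If batch throughput is within a fraction $\varepsilon$ of its maximum, the optimal large-job mean response time is $\kappa/\varepsilon+O(1)$, where $\kappa$ comes from a linear program over packings. With single-server jobs alone, $\kappa=(H_n-1)/(2\mu)$. If the mix gives any positive share to every width strictly between $n/2$ and $n$, then $\kappa<(\ln 2)/(2\mu)$ for every $n$.

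The proofs rest on a conservation law. Consider the policies in which every job that is started takes all of the idle servers. For each $a$, the expected time spent with either $a$ or $n-a$ servers idle is the same under all of them. Such a policy can therefore influence only which of the two counts occurs, and majority backfill always gets the smaller one. A concavity argument shows that no other kind of policy does better.

### 1.1. Outline

Section 2 discusses earlier work, and Section 3 defines the model and the policies. Section 4 states the main results and sketches their proofs. Section 5 gives numerical examples and relaxes some assumptions. Section 6 proves the main results, and the appendix proves those of Section 5.

## 2. Prior Work

Our results connect threshold control in half-batch systems (Section 2.1) and nonpreemptive scheduling (Section 2.2). The proofs use ideas from coalescent processes (Section 2.3) and single-server queues (Section 2.4).

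### 2.1. Half-batch models

The closest work is that of Wang and Grosof [17], from which we take the model, the convoy policies and the renewal framework. Earlier, Courcoubetis and Reiman [6] studied optimal threshold control for a backlog of single-server customers sharing a system with arriving customers that lock every server. Thomasian and Nicola [16] analyzed such a threshold policy for readers and writers. In these papers a background job uses one server, so there is nothing to decide during a drain. We optimize the drain itself.

### 2.2. Nonpreemptive scheduling and backfilling

Markovian Service Rate policies [5] and Quickswap policies [4] control when an open system changes its packing. The draining phases of Quickswap admit no filler jobs. Grosof, Harchol-Balter and Scheller-Wolf [11] quantify the servers wasted by First-Come, First-Served with two job classes. Our assumption of one exponential rate for all widths has a long history in MSJ models [3].

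Backfilling in practice [13, 15] uses runtime estimates to avoid delaying a reserved job. Our scheduler has no estimates, and it accepts a small delay in order to synchronize the servers. We know of no earlier exact solution of this problem.

### 2.3. Coalescent processes

During a clearing, the idle servers merge with the servers of a uniformly random running job. If the idle group were itself chosen uniformly at each step, the mergers would follow Kingman's coalescent [12]. In that case our conservation law reduces to the classical folded frequency spectrum, proportional to $1/a+1/(n-a)$; see Fu [9]. The weight $du/(u(1-u))$ in Lemma 6.2 is also familiar from population genetics. We need the law for an adaptive choice of the idle group, together with an inequality for policies that split groups.

Coalescence driven by the smallest group is studied in [7]. Faggionato et al. [8] prove an insensitivity to merging rates for one-dimensional coalescence. These papers do not consider optimal control.

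### 2.4. Single-server queues

Large jobs see an $M/G/1$ queue with vacations, and Lemma 6.5 is a mean-value form of the Fuhrmann–Cooper decomposition [10]. The square roots in Theorem 4.3 arise as they do in the square-root rules for polling tables [2].

## 3. Model

### 3.1. Half-batch model with batch widths

There are $n\ge2$ interchangeable servers, and no job can be preempted. The *width* of a job is the number of servers it occupies.

*Large* jobs have width $n$ and arrive as a Poisson process of rate $\lambda$. Their durations are i.i.d. copies of $S$, with $E[S^2]<\infty$ and $\rho=\lambda E[S]<1$. Without batch jobs, their mean response time would be
$$T_0=E[S]+\frac{\lambda E[S^2]}{2(1-\rho)}.$$

*Batch* jobs have widths in a set $\mathcal A$, where $1\in\mathcal A\subseteq\{1,\dots,n-1\}$. Jobs of each of these widths are always available. Their durations are independent and exponential with rate $\mu$, whatever the width. Batch jobs of width one are *small*. The model of [17] is the case $\mathcal A=\{1\}$. The *majority widths* are the integers strictly between $n/2$ and $n$.

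A *state* $x=(x_w)_{w\in\mathcal A}$ counts the batch jobs of each width in service. When no large job is running, it leaves $i(x)=n-\sum_w wx_w$ servers idle. A state with $i(x)=0$ is a *packing*. We write $\mathcal P$ for the set of packings, and $\mathbf s$ for the packing of $n$ small jobs.

### 3.2. Clearing policies

All policies may randomize and use the observed past. They know neither future arrivals nor the durations of unfinished jobs.

A *clearing policy* starts in a state $x$ and may admit batch jobs until the first time $D$ at which the machine is empty. We require $E[D]<\infty$. Its *waste* is
$$W=\int_0^D i(x(t))\,dt.$$
The *clearing cost* $G(x)$ is the infimum of $E[W]$ over clearing policies.

A policy is *exact-fit* if every job that it admits takes all of the idle servers. We use three such policies.

- *Plain draining* admits nothing.
- *Majority backfill* admits one job of width $i(x)$ whenever $n/2<i(x)<n$.
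- The *$\ell$-backfill policy*, for an integer $1\le\ell<n/2$, starts from $\mathbf s$. It follows majority backfill while at least $\ell$ of the initial jobs remain, and admits nothing afterward.

### 3.3. Control policies

As in [17], a policy for the whole system must renew. At certain times when no job is in service and no large job is waiting, it restarts independently of the past. The resulting cycles are i.i.d. with finite positive mean length. We write $E[T]$ for the long-run mean response time of large jobs and $X$ for the throughput of batch jobs.

*Spare time* is time during which no large job is in service. It is a fraction $1-\rho$ of all time. Angle brackets $\langle\cdot\rangle$ denote long-run averages over spare time.

A *mix* is a probability vector $p$ on $\mathcal A$ with positive entries. A policy *respects* $p$ if its throughput of width-$w$ jobs is $p_wX$ for every $w$. Such a policy may reorder the backlog, but cannot neglect inconvenient widths. Define
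$$y=\frac{n\,p}{\sum_w wp_w},\qquad X_{\max}=\frac{(1-\rho)n\mu}{\sum_w wp_w}.$$
The throughput of width $w$ is $(1-\rho)\mu\langle x_w\rangle$. Hence a policy respects $p$ with $X=(1-\varepsilon)X_{\max}$ exactly when
$$\langle x\rangle=(1-\varepsilon)y,\qquad\text{in which case}\qquad\langle i\rangle=n\varepsilon.\tag{1}$$
Let $T^*(\varepsilon)$ be the infimum of $E[T]$ over policies that respect $p$ and have $X\ge(1-\varepsilon)X_{\max}$.

We call $p$ *packable* if $y$ is in the interior of the convex cone in $\mathbb R^{\mathcal A}$ generated by $\mathcal P$. In words, $p$ and all nearby mixes can be served by alternating among states with no idle server.

### 3.4. $(k,x)$-convoy

Let $k\ge0$ and $x\in\mathcal P$. A $(k,x)$-convoy cycle fills the machine with $x$, and replaces each completed job by one of the same width until $k$ large jobs have arrived. It then clears the machine with a stationary policy of minimum expected waste, which exists by Lemma 6.4. Finally, it serves large jobs until none remain, and renews.

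## 4. Main Results

The *blocks* of a state are the groups of servers held by its jobs, together with the group of idle servers if that group is nonempty. Let $b_1,\dots,b_m$ be the block sizes, and write $b(A)=\sum_{j\in A}b_j$. Define
$$F(x)=\frac1{2\mu}\sum_{\emptyset\ne A\subsetneq\{1,\dots,m\}}c_m(|A|)\min\{b(A),\,n-b(A)\},\qquad c_m(a)=\frac{(a-1)!\,(m-a-1)!}{(m-1)!}.$$
Also let $h=\lfloor n/2\rfloor$ and $\eta_n=H_{2h}-H_h$. Then $\eta_n<\ln2$, and $\eta_n\to\ln 2$.

**Theorem 4.1 (Minimum waste).** *For every $\mathcal A$ and every state $x$, we have $G(x)\ge F(x)$. If $\mathcal A$ contains the majority widths, then $G(x)=F(x)$, and majority backfill is optimal from every state. In particular, in that case*
$$G(\mathbf s)=F(\mathbf s)=\frac{n\eta_n}{\mu}.$$

Backfilling takes longer than plain draining. The next theorem gives the exact trade-off.

**Theorem 4.2 (Time against waste).** *Let $n\ge3$. A clearing policy started from $\mathbf s$ has $E[D]=(H_n+\delta)/\mu$ for some $\delta\ge0$, and*
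$$\mu E[W]\ \ge\ n\eta_n+\sum_{1\le m<n/2}(n-2m)\left(\frac1m-\delta\right)^{+}.\tag{2}$$
*If $\mathcal A$ contains the majority widths, then equality in (2) for $0\le\delta\le1$ describes the Pareto frontier of $(E[D],E[W])$. Plain draining attains it at $\delta=0$, and $\ell$-backfill attains it at $\delta=1/\ell$. Randomizing between neighbors in this list attains the remaining points.*

We now return to the queueing system. For a packable mix $p$, define
$$\Lambda(p)=\min\Big\{\sum_{x\in\mathcal P}\theta_x\sqrt{G(x)}\ :\ \theta\ge0,\ \sum_{x\in\mathcal P}\theta_x\,x=y\Big\},\qquad\kappa(p)=\frac{\Lambda(p)^2}{2n}.\tag{3}$$
Every feasible $\theta$ sums to one, because $y$ and all packings have total width $n$.

**Theorem 4.3 (Half-batch frontier).** *For every $\mathcal A$ and every packable mix $p$,*
$$T^*(\varepsilon)=T_0+\frac{\kappa(p)}{\varepsilon}+O(1)\qquad\text{as }\varepsilon\downarrow0.$$
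*This value is achieved, up to the $O(1)$ term, by randomizing among $(k,x)$-convoy cycles. The $O(1)$ term may depend on $n$, $p$, $\lambda$ and $\mu$.*

When the majority widths are available, Theorem 4.1 makes every coefficient of (3) explicit.

**Corollary 4.4.** *Suppose that $\mathcal A$ contains the majority widths. Every packable mix satisfies $\kappa(p)\le\eta_n/(2\mu)$. Every mix with $p_1$ close enough to $1$ is packable, and $\kappa(p)\to\eta_n/(2\mu)$ as $p_1\to1$.*

For $\mathcal A=\{1\}$, the convoy formulas of [17] give $\kappa=(H_n-1)/(2\mu)$. Thus an arbitrarily small share of majority-width jobs divides the leading term of the frontier by about $\log_2n$ when $n$ is large. Here $\varepsilon\to0$ is taken first, since rare widths need long cycles to accumulate.

The proofs are deferred to Section 6.

### 4.1. Proof Overview

*Conservation of idle time.* A completion merges the idle block with a uniformly random other block. We show that completions decrease $F$ at expected rate exactly $\min\{i,n-i\}$, whichever block is idle (Lemma 6.1). An exact-fit admission leaves the blocks unchanged. Any other admission splits a block, which cannot decrease $F$ (Lemma 6.2). So every clearing policy accumulates at least $F(x)$ of the quantity $\min\{i,n-i\}$ in expectation.

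*Optimal clearing.* The waste rate is
$$i=\min\{i,n-i\}+(2i-n)^+.\tag{4}$$
Majority backfill is exact-fit and keeps the last term at zero, which gives Theorem 4.1. Keeping that term small requires a backfill job to be running late in the clearing, where it may finish last. Quantifying this gives Theorem 4.2.

*Renewal cycles.* Between two large-job services, a policy wastes on average at least the largest clearing cost among the states it visits. The delay it causes is quadratic in the number of large jobs that arrive meanwhile. The Cauchy–Schwarz inequality combines these facts into a bound involving $\langle\sqrt G\rangle$ (Lemma 6.6). Convoys that hold packing $x$ for a time proportional to $\sqrt{G(x)}$ match this bound.

## 5. Numerical Examples and Robustness

All numbers in this section come from exact formulas. The propositions are proved in the appendix.

### 5.1. Finite parameters

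Table 1 compares three clearing policies from $\mathbf s$. By Theorem 4.2, $\ell$-backfill wastes $\eta_n+H_\ell-1-(\ell-1)/n$ mean durations per server.

| $n$ | Plain draining ($\delta=0$) | $3$-backfill ($\delta=1/3$) | Majority backfill ($\delta=1$) |
|---|---|---|---|
| 10 | 1.929 | 1.279 | 0.646 |
| 100 | 4.187 | 1.502 | 0.688 |
| 1,000 | 6.485 | 1.524 | 0.693 |
| 10,000 | 8.788 | 1.526 | 0.693 |

*Table 1: Expected waste per server, in units of $1/\mu$.*

Theorem 4.3 is asymptotic. If no mix is prescribed, there are also explicit bounds that hold for all parameters.

**Proposition 5.1.** *Suppose that a policy leaves a fraction $\varepsilon>0$ of the spare server-time idle and gives a fraction $\sigma$ to small jobs. Then*
$$E[T]\ge T_0+\frac{\sigma^2\eta_n}{2\mu\varepsilon}-\frac1{2\lambda}.$$
*If $\mathcal A$ contains the majority widths, every $(k,\mathbf s)$-convoy with majority backfill satisfies, for its own value of $\varepsilon$,*
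$$E[T]\le T_0+\frac{\eta_n}{2\mu\varepsilon}+\frac1{2\mu}.$$

For example, take $n=100$, $\mu=1$, $\lambda=1/2$ and $k=10$. This convoy idles $2.6\%$ of the spare capacity, gives $17\%$ to backfill jobs, and has $E[T]-T_0\approx12.4$. With small jobs alone, the frontier of [17] has $E[T]-T_0\approx78.7$ at the same idle fraction.

### 5.2. Fewer widths and nonexponential durations

The exact constant uses both the majority widths and the exponential distribution. Waste of order $n$ can be achieved when either assumption is dropped, as follows.

**Proposition 5.2.**

1. *Let $n$ be a power of two, let $\mathcal A=\{1,2,4,\dots,n/2\}$, and keep exponential durations. Then $G(\mathbf s)\le(1+\tfrac12\ln2)\,n/\mu$.*
2. *Let $\mathcal A=\{1,\dots,n-1\}$, and let batch durations instead be i.i.d. copies of a positive variable $R$ with $E[R^2]<\infty$. Start from any packing whose remaining durations have finite mean and are independent of later durations. Some clearing policy has $E[W]\le nE[R^2]/E[R]$.*

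### 5.3. Freeing only part of the machine

The same method finds the cost of making room for a job of any width.

**Proposition 5.3.** *In the exponential model, suppose that $\mathcal A$ contains the majority widths, and let $1\le b\le n$. Start from $\mathbf s$ and stop when at least $b$ servers are idle. Among policies with finite mean stopping time, the minimum expected waste is*
$$\frac1\mu\sum_{a=1}^{b-1}\frac{\min\{a,n-a\}}{n-a}.$$

Plain draining wastes $\mu^{-1}\sum_{a<b}a/(n-a)$. Hence backfilling reduces the waste exactly when $b>\lfloor n/2\rfloor+1$.

## 6. Proofs

Sections 6.1–6.3 follow the three parts of Section 4.1, and Section 6.4 proves Theorem 4.3.

For a function $g$ on states, let
$$\mathcal Lg(x)=\mu\sum_wx_w\big(g(x-e_w)-g(x)\big)$$
be its drift due to completions, where $e_w$ is a unit vector. Let $\tau$ be a stopping time with finite mean, and let $J_g$ be the total change in $g$ caused by admissions up to $\tau$. Compensating the completions gives Dynkin's formula,
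$$E[g(x(\tau))]-g(x(0))=E\int_0^\tau\mathcal Lg(x(t))\,dt+E[J_g].\tag{5}$$
Here $x(0)$ is the state before any admission. All terms are finite, because there are finitely many states and at most $n+n\mu E[\tau]$ admissions in expectation.

### 6.1. Conservation of idle time

Call $\psi:\{0,\dots,n\}\to\mathbb R$ *symmetric* if $\psi(0)=0$ and $\psi(a)=\psi(n-a)$ for all $a$. For positive integers $b_1,\dots,b_m$ with sum $n$, define
$$\Phi_\psi(b_1,\dots,b_m)=\frac1{2\mu}\sum_{\emptyset\ne A\subsetneq\{1,\dots,m\}}c_m(|A|)\,\psi(b(A)).$$
We write $\Phi_\psi(x)$ for its value on the blocks of $x$. It is zero for the empty machine, which has one block. The function $F$ is the case $\psi(a)=\min\{a,n-a\}$.

**Lemma 6.1.** *If $\psi$ is symmetric, then $\mathcal L\Phi_\psi(x)=-\psi(i(x))$ in every state $x$.*

*Proof.* If the machine is empty, both sides are zero. If $x$ is a packing, a completion turns one block into the idle block and changes no size, so both sides are again zero.

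Otherwise $m\ge2$, and we may let block $1$ be the idle block. Since $c_m(a)=c_m(m-a)$ and $\psi$ is symmetric, complementary sets contribute equally. Therefore
$$\mu\Phi_\psi(x)=\sum_{\emptyset\ne A\subseteq\{2,\dots,m\}}c_m(|A|)\,\psi(b(A)).$$
Each job $j\in\{2,\dots,m\}$ completes at rate $\mu$, and its block then joins block $1$. By the same formula, the new value of $\mu\Phi_\psi$ is
$$\sum_{\emptyset\ne A\subseteq\{2,\dots,m\}\setminus\{j\}}c_{m-1}(|A|)\,\psi(b(A)).$$
A set $A$ of size $a\le m-2$ survives $m-1-a$ of the $m-1$ possible completions. The coefficient of its term in $\mathcal L\Phi_\psi(x)$ is thus
$$(m-1-a)\,c_{m-1}(a)-(m-1)\,c_m(a)=0,$$
because both products equal $(a-1)!\,(m-a-1)!/(m-2)!$. The only other set is $A=\{2,\dots,m\}$. It survives no completion, so its coefficient is $-(m-1)c_m(m-1)=-1$. Hence $\mathcal L\Phi_\psi(x)=-\psi(n-b_1)=-\psi(i(x))$. ∎

**Lemma 6.2.** *If $\psi$ is symmetric and concave, splitting a block in two does not decrease $\Phi_\psi$.*

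*Proof.* Select each block independently with probability $u$, and let $Y_u$ be the total size selected. The beta integral gives $c_m(a)=\int_0^1u^{a-1}(1-u)^{m-a-1}du$. Since $\psi(0)=\psi(n)=0$,
$$\Phi_\psi=\frac1{2\mu}\int_0^1E[\psi(Y_u)]\,\frac{du}{u(1-u)}.$$
Split a block into parts of sizes $a$ and $a'$, and condition on the total size $z$ selected from the other blocks. The conditional mean of $\psi(Y_u)$ changes by
$$u(1-u)\big[\psi(z+a)+\psi(z+a')-\psi(z)-\psi(z+a+a')\big],$$
which is nonnegative by concavity. ∎

**Lemma 6.3 (Conservation law).** *Let $\psi$ be symmetric. Every exact-fit clearing policy started from $x$ satisfies*
$$E\int_0^D\psi(i(x(t)))\,dt=\Phi_\psi(x).$$
*If $\psi$ is also concave, the left side is at least $\Phi_\psi(x)$ under every clearing policy.*

*Proof.* Apply (5) with $g=\Phi_\psi$ and $\tau=D$. By Lemma 6.1, the left side equals $\Phi_\psi(x)+E[J_g]$. An admission that takes all the idle servers changes no block size, so it contributes zero to $J_g$. Any other admission splits the idle block. For concave $\psi$, its contribution is nonnegative by Lemma 6.2. ∎

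For example, let $\psi$ be the indicator of $\{a,n-a\}$, where $1\le a<n/2$. Then every exact-fit policy started from $\mathbf s$ spends the same expected time with $a$ or $n-a$ servers idle as plain draining does, namely $\frac1\mu\big(\frac1a+\frac1{n-a}\big)$.

### 6.2. Optimal clearing

Plain draining is exact-fit, so Lemma 6.3 evaluates $F$ on the state that has $m$ small jobs and nothing else. Its value there is
$$f(m)=\frac1\mu\sum_{j=1}^m\frac{\min\{j,n-j\}}{j}.\tag{6}$$

*Proof of Theorem 4.1.* By (4) and Lemma 6.3, every clearing policy satisfies
$$E[W]\ge F(x)+E\int_0^D\big(2i(x(t))-n\big)^+dt,\tag{7}$$
with equality for exact-fit policies. Hence $G\ge F$.

Majority backfill runs at most one backfill job at a time, since each has width above $n/2$. Once the initial jobs have finished, the machine is empty as soon as the current backfill job, if any, ends. So $E[D]\le(H_n+1)/\mu$. The policy is exact-fit, and $i(x(t))\le n/2$ for almost every $t<D$. Therefore $E[W]=F(x)$.

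Finally, by (6),
$$\mu F(\mathbf s)=h+\sum_{j=h+1}^n\Big(\frac nj-1\Big)=n(H_n-H_h)-(n-2h)=n\eta_n.\qquad∎$$

*Proof of Theorem 4.2.* Let $M(t)$ count the initial jobs still running. Let $B(t)=1$ if some job admitted during the clearing is running, and $B(t)=0$ otherwise. Define
$$t_m=E\int_0^D\mathbf 1\{M(t)=m,\ B(t)=1\}\,dt.$$
Under every policy, $M$ spends expected time $1/(m\mu)$ at each $m\ge1$. Between the time $M$ reaches zero and time $D$, we have $B=1$. Thus $E[D]=H_n/\mu+t_0$, and $\delta=\mu t_0\ge0$.

We claim that $t_{m-1}\ge t_m$ for $m\ge1$. The process $M$ leaves $m$ at rate $m\mu$, so the probability that it does so while $B=1$ is $m\mu t_m$. On this event, designate one admitted job that is running. The condition $\{M=m-1,B=1\}$ lasts at least until the designated job or one of the $m-1$ initial jobs completes. This takes expected time $1/(m\mu)$, which proves the claim.

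It follows that $\mu t_m\le\min\{\delta,1/m\}$. So the expected time with $M=m$ and $B=0$ is at least $(1/m-\delta)^+/\mu$. During this time $2i-n=n-2m$, and (7) yields (2).

Plain draining gives equality at $\delta=0$. Now consider $\ell$-backfill. It is exact-fit, and it has $i<n/2$ whenever $B=1$. It keeps a backfill job running while $\ell\le M<n/2$, so $\mu t_m=1/m$ for these values of $m$.

When $M$ reaches $\ell-1$, exactly $\ell$ jobs are running, and they finish in uniformly random order. For $0\le m<\ell$, the backfill job is among the last $m+1$ with probability $(m+1)/\ell$. In that case $\{M=m,B=1\}$ lasts for expected time $1/((m+1)\mu)$. Hence $\mu t_m=1/\ell$. We conclude that $\delta=1/\ell$ and that every inequality used for (2) is tight.

The right side of (2) is strictly decreasing on $[0,1]$ and constant afterward. It is linear between consecutive points of $\{0\}\cup\{1/\ell:1\le\ell<n/2\}$. Randomizing between neighboring policies therefore attains the whole frontier. ∎

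Counting the running jobs shows a little more. Under $\ell$-backfill, $D$ is distributed as the plain draining time plus an independent exponential of rate $\ell\mu$.

### 6.3. Renewal cycles

In this subsection $\mathcal A$ is arbitrary. We first record the properties of $G$ that we need.

**Lemma 6.4.** *Admissions do not decrease $G$, completions do not increase it, and $\mathcal LG\ge-i$. One stationary policy attains $G(x)$ from every state, and it has $E[D^2]<\infty$. Moreover, $G>0$ on $\mathcal P$.*

*Proof.* Charge cost at rate $i+\gamma$ with $\gamma>0$, and allow admissions only initially and at completions. This is a finite stochastic shortest path problem with strictly positive costs, in which plain draining terminates. Such a problem has an optimal deterministic stationary policy that terminates almost surely, and its value solves Bellman's equation [1]. Here the equation reads $g_\gamma(0)=0$ and
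$$g_\gamma(x)=\min_{x'\ge x}\Big\{\frac{i(x')+\gamma}{\mu|x'|}+\sum_w\frac{x'_w}{|x'|}\,g_\gamma(x'-e_w)\Big\}\qquad(x\ne0),$$
where $x'$ ranges over states and $|x'|=\sum_wx'_w$.

There are finitely many such policies, so one of them is optimal along a sequence $\gamma\downarrow0$. Under it, $D$ is the absorption time of a finite Markov chain, so all moments of $D$ are finite. Its expected waste $g$ is the limit of $g_\gamma$ along the sequence, and solves the equation with $\gamma=0$.

The equation shows that $g(x)\le g(x')$ whenever $x\le x'$. Choosing $x'=x$ in the minimum gives $\mathcal Lg\ge-i$. By (5), every clearing policy has $E[W]\ge g(x)$, so $g=G$. Finally, a packing has at least two blocks, so $G\ge F>0$ on $\mathcal P$. ∎

Call the maximal intervals of spare time within a renewal cycle its *gaps*. Let $V$ be their total length. Let $Q_j$ be the number of large jobs that arrive in gap $j$, including one that arrives at its right endpoint. Since arrivals are Poisson, $E\sum_jQ_j=\lambda E[V]$.

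**Lemma 6.5.** *Every policy with $E[T]<\infty$ satisfies*
$$E[T]-T_0+\frac1{2\lambda}\ \ge\ \frac{E\sum_jQ_j^2}{2\lambda\,E\sum_jQ_j}.$$
*Equality holds if no large job is waiting at the start of any gap.*

*Proof.* Let $N$ be the number of large jobs waiting, and $U$ the unfinished large-job work. Bars denote averages over all time. The durations of waiting jobs are independent of the observed past. Hence
$$\bar U=E[S]\,\bar N+\tfrac12\lambda E[S^2]<\infty\qquad\text{and}\qquad\langle U\rangle=E[S]\langle N\rangle.$$
The process $U^2$ vanishes at renewals. It decreases at rate $2U$ outside spare time, and an arrival of size $S$ increases it by $2US+S^2$. Balancing these changes gives
$$2\big(\bar U-(1-\rho)\langle U\rangle\big)=2\rho\bar U+\lambda E[S^2].$$
Solving for $\bar N$ and applying Little's law, we get $E[T]=T_0+\langle N\rangle/\lambda$.

Since arrivals are Poisson, $\lambda E[V]\langle N\rangle$ is the expected sum of the queue lengths seen by arrivals in the gaps of a cycle. The $r$th arrival in a gap sees at least $r-1$ waiting jobs, with equality if the gap began with none. Therefore
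$$\langle N\rangle\ge\frac{E\sum_jQ_j(Q_j-1)}{2\,E\sum_jQ_j},$$
with equality under the stated condition. ∎

**Lemma 6.6.** *Every policy with $E[T]<\infty$ satisfies*
$$\big\langle\sqrt G\big\rangle^2\le2\,\langle i\rangle\Big(E[T]-T_0+\frac1{2\lambda}\Big).$$

*Proof.* Let $G_j$ be the maximum of $G(x(t))$ during gap $j$. Each gap starts with $G=0$. By Lemma 6.4, $G$ rises only at admissions and falls only at completions, so $\sum_jG_j\le J_G$.

Apply (5) over one cycle. No batch job is running at its endpoints or during large-job service. Hence
$$E\sum_jG_j\le E[J_G]=-E\int_{\text{spare}}\mathcal LG(x(t))\,dt\le E[V]\langle i\rangle.$$
Next, $\lambda E[V]\langle\sqrt G\rangle$ is the expected sum of the values of $\sqrt G$ seen by arrivals in the gaps. By the Cauchy–Schwarz inequality,
$$\lambda E[V]\big\langle\sqrt G\big\rangle\le E\sum_jQ_j\sqrt{G_j}\le\Big(E\sum_jQ_j^2\Big)^{1/2}\big(E[V]\langle i\rangle\big)^{1/2}.$$
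Square this, use $\lambda E[V]=E\sum_jQ_j$, and apply Lemma 6.5. ∎

### 6.4. Proof of Theorem 4.3

Write $\Lambda=\Lambda(p)$.

*Lower bound.* By linear programming duality, there is a vector $v$ with $v\cdot y=\Lambda$ and $v\cdot x\le\sqrt{G(x)}$ for all $x\in\mathcal P$. The finitely many other states have $i(x)\ge1$. So for some $C_1\ge0$,
$$\sqrt{G(x)}\ge v\cdot x-C_1\,i(x)\qquad\text{in every state}.$$

Take a policy that respects $p$, has $E[T]<\infty$, and has throughput $(1-\varepsilon')X_{\max}$ with $\varepsilon'\le\varepsilon$. Put $C=\Lambda+nC_1$. By (1), $\langle i\rangle\le n\varepsilon$ and $\langle\sqrt G\rangle\ge\Lambda-C\varepsilon$. For $\varepsilon<\Lambda/C$, Lemma 6.6 gives
$$E[T]-T_0\ge\frac{(\Lambda-C\varepsilon)^2}{2n\varepsilon}-\frac1{2\lambda}=\frac{\kappa(p)}\varepsilon-O(1).$$

*Upper bound.* Consider the optimal clearing policy of Lemma 6.4, started from $x\in\mathcal P$. Let $d_x$ be its mean duration, and let $z_x=E\int_0^Dx(t)\,dt\in\mathbb R^{\mathcal A}$. Counting server-time gives
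$$n\,d_x=\sum_ww\,(z_x)_w+G(x).\tag{8}$$

We first choose how often to use each packing. Let $\theta^*$ solve (3), and set
$$r=\frac{n\varepsilon}{\sum_x(\theta_x^*+\varepsilon)\sqrt{G(x)}}=\frac{n\varepsilon}{\Lambda+O(\varepsilon)},\qquad\nu_x=\frac{r\,(\theta_x^*+\varepsilon)}{\sqrt{G(x)}}.$$
Then $0<\nu_x=O(\varepsilon)$ and $\sum_x\nu_xG(x)=n\varepsilon$.

We next choose holding times so that the mix is met exactly, including the jobs served while clearing. Let
$$y'=(1-\varepsilon)y-\sum_x\nu_xz_x=y+O(\varepsilon).$$
Since $y$ is interior to the cone generated by $\mathcal P$, there is a constant $K$ such that $y+(y'-y)/(K\varepsilon)$ lies in that cone for all small $\varepsilon$. Write this vector as $\sum_x\theta'_xx$ with $\theta'\ge0$. Comparing total widths shows that $\theta'$ is bounded. For small $\varepsilon$, the vector $\theta=(1-K\varepsilon)\theta^*+K\varepsilon\theta'$ therefore satisfies
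$$\sum_x\theta_xx=y',\qquad0\le\theta_x\le\theta_x^*+K'\varepsilon,$$
where $K'$ is a constant. Put $L_x=\theta_x/\nu_x$.

At each renewal, the policy chooses $x$ with probability proportional to $\nu_x$. It chooses $k\in\{\lfloor\lambda L_x\rfloor,\lceil\lambda L_x\rceil\}$ with mean $\lambda L_x$, and runs one $(k,x)$-convoy cycle. Packing $x$ is then held for mean time $L_x$. By construction,
$$\sum_x\nu_x(L_x\,x+z_x)=(1-\varepsilon)y.$$
Taking total widths and using (8) gives $\sum_x\nu_x(L_x+d_x)=1$. By the renewal-reward theorem, $\langle x\rangle=(1-\varepsilon)y$. So the policy respects $p$ and has the required throughput.

Each cycle has one gap, which begins with no large job waiting. Its number of arrivals $Q$ is $k$ plus the number that arrive during the clearing. Since $E[D^2]<\infty$,
$$E[Q\mid x]=\lambda(L_x+d_x),\qquad E[Q^2\mid x]=\lambda^2L_x^2+O(L_x+1).$$
The gap is followed by an $M/G/1$ busy period started by $Q$ jobs. As $Q$ and $S$ have finite second moments, $E[T]<\infty$. The equality case of Lemma 6.5 now gives
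$$E[T]-T_0=\frac12\sum_x\nu_xL_x^2+O(1)=\frac1{2r}\sum_x\frac{\theta_x^2\sqrt{G(x)}}{\theta_x^*+\varepsilon}+O(1).$$
By the Cauchy–Schwarz inequality, $\theta_x^2\le(\theta_x^*+\varepsilon)(\theta_x^*+K'^2\varepsilon)$. Hence the last sum is at most $\Lambda+O(\varepsilon)$, and
$$E[T]-T_0\le\frac{(\Lambda+O(\varepsilon))^2}{2n\varepsilon}+O(1)=\frac{\kappa(p)}\varepsilon+O(1).\qquad∎$$

*Proof of Corollary 4.4.* Every list of blocks can be split into $n$ blocks of size one. By Theorem 4.1 and Lemma 6.2, $G(x)=F(x)\le n\eta_n/\mu$. This gives $\kappa(p)\le\eta_n/(2\mu)$.

Let $\beta=\sum_{w\ge2}y_w$, which tends to zero as $p_1\to1$. Let $x^{(w)}$ be the packing with one job of width $w$ and $n-w$ small jobs. Then
$$y=(1-\beta)\,\mathbf s+\sum_{w\ge2}y_w\,x^{(w)}.$$
These packings form a basis of $\mathbb R^{\mathcal A}$. When $\beta<1$ all the coefficients are positive, so $p$ is packable.

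Every packing other than $\mathbf s$ contains a job of width at least two. So every feasible $\theta$ in (3) has $\theta_{\mathbf s}\ge1-\beta$, and $\Lambda(p)^2\to n\eta_n/\mu$. ∎

## 7. Conclusion

We asked how much capacity must be wasted to clear the machine in the half-batch MSJ model. For exponential batch jobs with a common rate, and with the majority widths available, the minimum is the explicit function $F$, and majority backfill attains it. The waste per server is then less than $\ln2$ mean durations, however large the machine is. We also found the exact trade-off between mean clearing time and mean waste from $n$ small jobs, and showed how clearing costs determine the high-throughput frontier for every packable mix.

Several questions remain. Theorem 4.3 leaves a bounded additive term undetermined, so it does not give the exact frontier at moderate throughput. Without the majority widths, $G$ is defined by a finite dynamic program, but we have no general closed form for it. Finally, Lemma 6.1 uses the fact that every running job is equally likely to finish next. It would be interesting to find the minimum waste when the service rate depends on the width.

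## References

[1] D. P. Bertsekas, J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16 (1991).

[2] O. J. Boxma, H. Levy, J. A. Weststrate. Efficient visit frequencies for polling tables: minimization of waiting cost. *Queueing Systems* 9 (1991).

[3] P. H. Brill, L. Green. Queues in which customers receive simultaneous service from a random number of servers: a system point approach. *Management Science* 30 (1984).

[4] Z. Chen, A. Anggraito, D. Olliaro, A. Marin, M. Ajmone Marsan, B. Berg, I. Grosof. Improving nonpreemptive multiserver job scheduling with Quickswap. arXiv:2509.01893 (2025).

[5] Z. Chen, I. Grosof, B. Berg. Improving multiresource job scheduling with Markovian service rate policies. arXiv:2412.08915 (2024).

[6] C. Courcoubetis, M. I. Reiman. Optimal control of a queueing system with simultaneous service requirements. *IEEE Transactions on Automatic Control* 32 (1987).

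[7] B. Derrida, C. Godrèche, I. Yekutieli. Scale-invariant regimes in one-dimensional models of growing and coalescing droplets. *Physical Review A* 44 (1991).

[8] A. Faggionato, F. Martinelli, C. Roberto, C. Toninelli. Universality in one-dimensional hierarchical coalescence processes. *Annals of Probability* 40 (2012). arXiv:1007.0109.

[9] Y.-X. Fu. Statistical properties of segregating sites. *Theoretical Population Biology* 48 (1995).

[10] S. W. Fuhrmann, R. B. Cooper. Stochastic decompositions in the M/G/1 queue with generalized vacations. *Operations Research* 33 (1985).

[11] I. Grosof, M. Harchol-Balter, A. Scheller-Wolf. Stability for two-class multiserver-job systems. arXiv:2010.00631 (2020).

[12] J. F. C. Kingman. The coalescent. *Stochastic Processes and their Applications* 13 (1982).

[13] D. A. Lifka. The ANL/IBM SP scheduling system. In *Job Scheduling Strategies for Parallel Processing* (1995).

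[14] G. Lorden. On excess over the boundary. *Annals of Mathematical Statistics* 41 (1970).

[15] A. W. Mu'alem, D. G. Feitelson. Utilization, predictability, workloads, and user runtime estimates in scheduling the IBM SP2 with backfilling. *IEEE Transactions on Parallel and Distributed Systems* 12 (2001).

[16] A. Thomasian, V. F. Nicola. Performance evaluation of a threshold policy for scheduling readers and writers. *IEEE Transactions on Computers* 42 (1993).

[17] Z. Wang, I. Grosof. Pareto-optimal scheduling in the half-batch multiserver-job model. arXiv:2607.08999 (2026).

## Appendix A. Proofs for Section 5

*Proof of Proposition 5.1.* Consider a state with $m$ small jobs. Merging all of its other blocks does not increase $F$, by Lemma 6.2. So $G\ge F\ge f(m)$. The summands in (6) are nonincreasing, so
$$f(m)\ge\frac mn f(n)\ge\Big(\frac mn\Big)^2f(n).$$
Therefore $\langle\sqrt G\rangle\ge\sigma\sqrt{n\eta_n/\mu}$, and the lower bound follows from Lemma 6.6.

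The convoy has one gap per cycle, with mean length $E[Q]/\lambda$ and mean waste $n\eta_n/\mu$. Hence $\varepsilon=\lambda\eta_n/(\mu E[Q])$. By Lemma 6.5,
$$E[T]-T_0=\frac{\eta_n}{2\mu\varepsilon}-\frac1{2\lambda}+\frac{\operatorname{Var}Q}{2\lambda E[Q]}.$$
From $\mathbf s$, majority backfill is $1$-backfill, or plain draining if $n=2$. So $D$ is a sum of independent exponentials with rates at least $\mu$, and $\operatorname{Var}D\le E[D]/\mu$. It follows that
$$\operatorname{Var}Q=\lambda E[D]+\lambda^2\operatorname{Var}D\le(1+\lambda/\mu)E[Q],$$
which gives the upper bound. ∎

*Proof of Proposition 5.2.* For the first part, proceed in stages $w=1,2,4,\dots,n/2$. Stage $w$ starts with $n/w$ jobs of width $w$ and ends when all of them have finished. If $w<n/2$, admit a job of width $2w$ whenever at least $2w$ servers are idle. In the last stage, admit nothing.

During stage $w$, exactly $w$ servers are idle when an odd number of width-$w$ jobs remain, and none are idle otherwise. Write $n/w=2^q$. Using $1/j\le\frac12\int_{j-1}^{j+1}dt/t$ for $j\ge3$, the expected waste of the stage is
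$$\frac w\mu\sum_{j<2^q,\ j\text{ odd}}\frac1j\ \le\ \frac n\mu\,2^{-q}\Big(1+\frac{q-1}2\ln2\Big).$$
Summing over $q\ge1$ gives the bound.

For the second part, start one job on all idle servers at the first completion. Whenever the current backfill job ends, start another on all idle servers, unless the machine is empty. The backfill completions are epochs of a renewal process whose increments are independent of the initial jobs. Each server is idle at most from the completion of its initial job until the next epoch. By Lorden's inequality [14], the mean time from any fixed instant to the next renewal is at most $E[R^2]/E[R]$. Condition on the initial jobs and sum over the servers. ∎

*Proof of Proposition 5.3.* At the stopping time, some block has size at least $b$. The blocks can then be split into one of size $b$ and $n-b$ of size one, so $F\le f(n-b)$ by Lemma 6.2. By (5) and Lemmas 6.1 and 6.2, the expected waste is at least $f(n)-f(n-b)$. Substituting $a=n-j$ in (6) shows that this is the stated sum.

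If $b\le h+1$, plain draining attains the bound. Otherwise, drain until $h+1$ servers are idle, which costs the terms with $a\le h$. Then follow majority backfill, with one change: once only $n-b$ small jobs remain, replace each small job that completes. Stop when $b$ servers are idle.

In this second phase, exactly $b-h-1$ small jobs finish without being replaced. The server of each is idle until the current backfill job ends, which takes mean time $1/\mu$, and there is no other idle time. These are the remaining terms of the sum. ∎
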